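\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Cn}{\overline{C}_n}
\newcommand{\Pin}{\overline{\Pi}_n}
\newcommand{\mun}{\overline{\mu}_n}

\begin{document}

\title{Testing Inequalities Linear in Nuisance Parameters:\\ A Short Proof of Uniform Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the generalized conditional chi-squared test of Cox, Shi, and Shimizu (2025) is uniformly asymptotically valid. The assumptions and the conclusion are those of the original theorem: the Jacobian is estimated, and the nuisance parameters may be partially identified. The proof takes limits in the Karush-Kuhn-Tucker conditions of the test statistic. It rests on one Gaussian inequality and one lemma about minimum-norm solutions, both proved here. It needs no convergence of constraint sets, no convergence of multipliers, and no comparison of different formulas for the degrees of freedom.
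\end{abstract}

\noindent{\bf Keywords:} Conditional Chi-Squared Test, Constant Rank, Moment Inequalities, Uniform Inference

\section{Introduction}

We give a short proof of uniform asymptotic validity for a test of the hypothesis that a linear system $C\delta\le b$ has a solution, when both $C$ and $b$ are estimated. The test is the generalized conditional chi-squared (GCC) test of \citet{CSS2025}, hereafter CSS25. It compares a two-step quasi-likelihood ratio statistic with a chi-squared quantile whose degrees of freedom (DoF) are read off the active inequalities. The main result of CSS25, their Theorem 3, says that the test controls asymptotic size uniformly under a stable rank condition.

Two features make the result delicate. The statistic is the squared distance to a projected polyhedron, and such a set can change abruptly when its coefficients are perturbed. In addition, the DoF are discontinuous in the data and depend on an estimator of $\delta$ that need not be unique or even bounded. CSS25 establish Kuratowski convergence of the constraint sets and of their projections. They then construct convergent minimizers and convergent Karush-Kuhn-Tucker (KKT) multipliers, show that three definitions of the DoF agree almost everywhere, and invoke a finite-sample theorem of \citet{CS2023}, hereafter CS23. The argument draws on two preliminary theorems and seventeen supplemental lemmas. To our knowledge, it is the only proof available.

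Our first simplification concerns the DoF. We show that a chi-squared critical value is valid in the Gaussian limit if its DoF equal the dimension of \emph{any} subspace that contains the residual, provided the subspace comes from a fixed finite list. The GCC formula is the dimension of a subspace that contains the sample residual. It is therefore enough to carry this containment to the limit, and the limiting DoF never have to be identified.

Our second simplification is to take limits in the KKT conditions and leave the constraint sets aside. On the primal side, the stable rank condition supplies a bounded minimizer. The midpoint between that minimizer and the one used by the test has an active set that is small enough to pass to the limit. On the dual side, the KKT conditions say that a convergent vector belongs to a closed cone that does not depend on the sample size. The limit then belongs to the same cone, whether or not the multipliers converge.

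Three lines of earlier work bear on this paper. The first concerns chi-squared critical values with data-dependent DoF, as in \citet{WD1986} and \citet{Susko2013}. Finite-sample validity under normality is proved by \citet{AZCG2020} for polyhedral cones and by CS23 for polyhedra. Our Gaussian inequality uses their partition by faces and the polar-coordinate argument of \citet{AZCG2020}. From CSS25 we retain the local change of variables, the almost sure representation followed by Fatou's lemma, and the use of subspace dimensions and null sets to study the DoF.

The second line concerns the stability of linear systems. Our one lemma is an error bound in the tradition of \citet{Hoffman1952}. Its hypothesis is a sequential form of the relaxed constant rank condition of \citet{MS2011}, which weakens a condition of \citet{Janin1984}. \citet{BR2018} study moving polyhedra under that condition. We claim no novelty for the lemma. The pseudoinverse formula behind it also appears in Appendix D of CSS25, where it is used to show that a limiting system is feasible.

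The third line develops other procedures for linear systems with estimated coefficients, including \citet{GM2025}, \citet{BPSSTT2026}, and \citet{BM2026}. Their validity results concern different tests and are not used here.

Sections \ref{sec:setup} and \ref{sec:test} recall the hypothesis and the test. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. The appendix contains the complete proof. A supplemental appendix, which that proof does not need, shows that the same argument covers the weaker rank conditions in the supplement to CSS25.

\section{Setup}\label{sec:setup}

The null hypothesis is
\begin{equation}\label{eq:H0}
H_0:\ C\delta\le b\ \text{ for some }\delta\in\R^{d_\delta},\qquad\text{where } C=B\Pi+D\ \text{ and }\ b=d_n-B\mu .
\end{equation}
The matrices $B\in\R^{d_C\times d_\mu}$ and $D\in\R^{d_C\times d_\delta}$ are known and fixed. The vector $d_n\in\R^{d_C}$ is known and may vary with the sample size $n$. The parameters $\mu\in\R^{d_\mu}$ and $\Pi\in\R^{d_\mu\times d_\delta}$ have estimators $\mun$ and $\Pin$, and we write $\Cn=B\Pin+D$. An equality enters \eqref{eq:H0} as two opposite rows of $[B,D,d_n]$. The indices of all such rows form the set $K^=$, which may be empty.

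For a set $K$ of row indices, $I_KA$ consists of the rows of $A$ indexed by $K$. An empty matrix has rank zero. The \emph{active set} of a solution to a system of inequalities is the set of rows that hold with equality. A vector is \emph{supported on} $K$ if it vanishes outside $K$. Vector norms are Euclidean, and $A^+$ is the Moore-Penrose inverse of $A$.

\section{The Generalized Conditional Chi-Squared Test}\label{sec:test}

The test takes two further inputs, both symmetric matrices. One is a first-stage weight $\widehat\Upsilon_n$. The other, $\overline\Omega_n$, estimates the asymptotic variance of $(\mun',\vecop(\Pin)')'$.

In the first stage, $\widetilde\mu_n$ is the value of $\mu$ that minimizes $(\mun-\mu)'\widehat\Upsilon_n(\mun-\mu)$ over the pairs $(\mu,\delta)$ with $B\mu+\Cn\delta\le d_n$. The estimator $\widetilde\delta_n$ is the minimum-norm solution of $\Cn\delta\le d_n-B\widetilde\mu_n$. Set $\widetilde\Sigma_n=\Sigma(\widetilde\delta_n,\overline\Omega_n)$, where
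\[
\Sigma(\delta,\Omega)=\begin{pmatrix}I_{d_\mu}\\ \delta\otimes I_{d_\mu}\end{pmatrix}'\Omega\begin{pmatrix}I_{d_\mu}\\ \delta\otimes I_{d_\mu}\end{pmatrix}.
\]
The second stage computes
\begin{equation}\label{eq:T}
T_n=\min_{\mu,\delta:\ B\mu+\Cn\delta\le d_n} n(\mun-\mu)'\widetilde\Sigma_n^{-1}(\mun-\mu).
\end{equation}
Take any minimizer $(\widehat\mu_n,\widehat\delta_n)$, call its active set $\widehat K_n$, and put
\[
\widehat s_n=\rk(I_{\widehat K_n}[B,D])-\rk(I_{\widehat K_n}\Cn).
\]
Fix $\alpha\in(0,1)$, and write $cv(s,\alpha)$ for the $1-\alpha$ quantile of $\chi^2_s$. This quantile is zero at $s=0$ and strictly increasing in $s$. Rejection occurs when $T_n>cv(\widehat s_n,\alpha)$.

We use $\widehat s_n$ only through its interpretation as a dimension. For any matrix of the form $C=B\Pi+D$, define the subspace
\[
S_K(C)=\{B'\psi:\ \psi\in\R^{d_C}\text{ is supported on }K\text{ and }C'\psi=0\},
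\]
which grows with $K$. On the row space of $I_K[B,C]$, the map $(v,u)\mapsto u$ has kernel $S_K(C)\times\{0\}$, and its image is the row space of $I_KC$. Column operations turn $[B,C]$ into $[B,D]$. Hence
\begin{equation}\label{eq:dim}
\dim S_K(C)=\rk(I_K[B,D])-\rk(I_KC),\qquad\text{and so}\qquad \widehat s_n=\dim S_{\widehat K_n}(\Cn).
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

This section states a Gaussian inequality and then the validity theorem. It ends with an example that explains why the proof works with active sets.

\subsection{Gaussian Subspace Theorem}

\begin{theorem}\label{thm:gauss}
Let $Q\subseteq\R^p$ be a polyhedron containing the origin, and let $\calS$ be a finite collection of nonzero linear subspaces of $\R^p$. Let $Z\sim N(0,I_p)$ and $W=Z-\pi_Q(Z)$, where $\pi_Q$ is the Euclidean projection onto $Q$. Then the event
\begin{equation}\label{eq:event}
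\bigl\{\,W\in S\ \text{ and }\ \|W\|^2\ge cv(\dim S,\alpha)\ \text{ for some }S\in\calS\,\bigr\}
\end{equation}
has probability at most $\alpha$.
\end{theorem}

\noindent\textbf{Remarks:} (1) \textit{With the normal space of the face that contains $\pi_Q(Z)$ in place of $S$, this is the finite-sample result of \citet{AZCG2020} and CS23. The extension to a finite list is almost free, because a fixed subspace of smaller dimension contains $W$ with probability zero.}

(2) \textit{The list need not be related to $Q$, but it must be nonrandom. In the application it is built from the limiting Jacobian.}

\subsection{Uniform Asymptotic Validity of the GCC Test}

Let $\calF_n$ be a set of joint distributions for $(\mun,\Pin,\overline\Omega_n,\widehat\Upsilon_n)$. Each $F\in\calF_n$ comes with true values $\mu_F$ and $\Pi_F$, and hence with $C_F=B\Pi_F+D$ and $b_F=d_n-B\mu_F$. The subset $\calF_{n0}$ contains those $F$ for which $C_F\delta\le b_F$ is solvable, and $\delta_F^\ast$ is then the minimum-norm solution. The next two conditions restate Assumptions 1 and 2 of CSS25. We index subsequences by $n$ as well.

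\begin{assumption}\label{as:1}
Given any $F_n\in\calF_{n0}$, each subsequence has a further subsequence along which the following hold, for some nonrandom $\mu_\infty$, $\Pi_\infty$, $d_\infty$, $\Omega_\infty$, and $\Upsilon_\infty$. Here $C_\infty=B\Pi_\infty+D$ and $b_\infty=d_\infty-B\mu_\infty$.

\textup{(i)} $(\mu_{F_n},\Pi_{F_n},d_n)\to(\mu_\infty,\Pi_\infty,d_\infty)$.

\textup{(ii)} $\sqrt n\bigl((\mun-\mu_{F_n})',\vecop(\Pin-\Pi_{F_n})'\bigr)'\to_d N(0,\Omega_\infty)$, where $\Omega_\infty$ may be singular.

\textup{(iii)} $\Sigma_\infty=\Sigma(\delta^\ast_\infty,\Omega_\infty)$ is positive definite, where $\delta^\ast_\infty$ is the minimum-norm solution of $C_\infty\delta\le b_\infty$.

\textup{(iv)} $\overline\Omega_n\to_p\Omega_\infty$.

\textup{(v)} $\widehat\Upsilon_n\to_p\Upsilon_\infty$, and $\Upsilon_\infty$ is positive definite.

\textup{(vi)} The system $C_\infty\delta\le b_\infty$ is solvable.
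\end{assumption}

\begin{assumption}[Stable Rank]\label{as:2}
Given any $F_n\in\calF_{n0}$, each subsequence that satisfies Assumption \textup{\ref{as:1}(i)} has a further subsequence along which
\begin{equation}\label{eq:rank}
P_{F_n}\bigl(\rk(I_K\Cn)=\rk(I_KC_{F_n})=\rk(I_KC_\infty)\bigr)\to1
\end{equation}
whenever $K\supseteq K^=$ and $K$ is contained in the active set of some solution of $C_\infty\delta\le b_\infty$.
\end{assumption}

\begin{theorem}[Theorem 3 of CSS25]\label{thm:main}
Under Assumptions \textup{\ref{as:1}} and \textup{\ref{as:2}}, for any choice of the minimizer in \eqref{eq:T},
\[
\limsup_{n\to\infty}\ \sup_{F\in\calF_{n0}}P_F\bigl(T_n>cv(\widehat s_n,\alpha)\bigr)\le\alpha .
\]
\end{theorem}

\noindent\textbf{Remarks:} (1) \textit{The proof uses \eqref{eq:rank} only for subsets of the active set of the single point $\delta^\ast_\infty$. The condition has two jobs: it bounds finitely many pseudoinverses, and it keeps the dimensions in \eqref{eq:dim} from jumping in the limit.}

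(2) \textit{Consistency of $\widetilde\delta_n$, the subject of Theorem 2 of CSS25, is obtained along the way in Step 2.}

\subsection{Assumption \ref{as:2} and Equality Constraints}\label{sec:example}

Assumption \ref{as:2} concerns only sets that contain $K^=$. Active sets always do. The support of a KKT multiplier need not, and the distinction has consequences.

\begin{example}\label{ex:1}
Let $d_\mu=2$ and $d_\delta=1$, and test the equalities $\mu+\Pi\delta=0$ and $\delta=0$, written as six inequalities. Suppose that $\mu_F=\Pi_F=0$, that $\sqrt n\,\mun=Z\sim N(0,I_2)$, and that $\sqrt n\,\Pin=(Z_2,-Z_1)'$. Let $\overline\Omega_n$ be the true variance, and let $\widehat\Upsilon_n=I_2$. Both assumptions hold: $\Sigma_\infty=I_2$, all six rows belong to $K^=$, and the full Jacobian always has rank one. Here $T_n=\|Z\|^2$ and $\widehat s_n=2$, so the GCC test is exact.

Because $\Pin'\mun=0$, the minimum-norm multiplier vanishes on the two rows that impose $\delta=0$. Almost surely, its support $L$ satisfies $\rk(I_L[B,D])=2$ and $\rk(I_L\Cn)=1$, whereas $\rk(I_LC_\infty)=0$. Computing the DoF from $L$ gives one. At $\alpha=0.05$, the resulting test rejects with probability about $0.147$.
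\end{example}

Lemma 4 in the October 2025 version of CSS25 deduces rank stability on multiplier supports from Assumption \ref{as:2}. Example \ref{ex:1} shows that this deduction can fail, and so can the part of their Theorem 7 that asserts validity of multiplier-based DoF under Assumption \ref{as:2}. Their proof of the main theorem uses the same deduction, and the natural repair there is to adjoin $K^=$ to each support. The issue does not arise in our proof.

\section{Conclusion}\label{sec:conclusion}

Uniform validity of the GCC test follows from two facts. Under stable rank, the KKT conditions survive passage to the limit. In the limit, any subspace from a fixed finite list that contains the residual yields a valid critical value. We have not treated the refined test in the supplement to CSS25, which requires a sharper Gaussian inequality.

\appendix
\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:main}}

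The proofs use the following textbook facts. A linear image of a polyhedron is a polyhedron, so in particular a finitely generated cone is closed \citep[Theorem 19.3]{Rockafellar1970}. The KKT conditions are necessary and sufficient for minimizing a differentiable convex function over a polyhedron \citep[Section 28]{Rockafellar1970}. Singular values are continuous functions of a matrix. Random vectors that converge in distribution have copies that converge almost surely \citep[Theorem 2.19]{vdV1998}.

\subsection{Proof of Theorem \ref{thm:gauss}}

Write $Q=\{y:a_j'y\le g_j,\ j=1,\dots,m\}$, where $g_j\ge0$ because $0\in Q$. Let $E_K$ be the event that $\pi_Q(Z)$ has active set $K$. These events form a partition. It suffices to fix $K$ with $P(E_K)>0$ and bound the conditional probability of \eqref{eq:event} by $\alpha$.

Let $G$ be the set of points of $Q$ with active set $K$. Let $N$ and $V$ be the cone and the subspace generated by $\{a_j:j\in K\}$, and let $r=\dim V$. All points of $G$ have the same inner products with these generators, so they have a common orthogonal projection $y_0$ onto $V$. Since $a_j'y_0=g_j\ge0$ for $j\in K$,
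\begin{equation}\label{eq:sign}
y_0'w\ge0\quad\text{for all }w\in N.
\end{equation}
By the KKT conditions, $E_K$ occurs if and only if $Z=y+w$ with $y\in G$ and $w\in N$, and then $W=w$. Split $Z$ into independent components $Z_1\in V$ and $Z_2\in V^\perp$. We obtain
\[
E_K=\{Z_1-y_0\in N\}\cap\{y_0+Z_2\in G\},\qquad W=Z_1-y_0\ \text{ on }E_K.
\]

If $r=0$, then $W=0$ on $E_K$, and \eqref{eq:event} cannot occur. If $r\ge1$, then conditionally on $E_K$ the vector $W$ has a density on $V$ proportional to
\[
1\{w\in N\}\exp\bigl(-\|w\|^2/2-y_0'w\bigr).
\]
Each $S\in\calS$ with $\dim S<r$ meets $V$ in a proper subspace, and so contains $W$ with conditional probability zero. Up to a null set, \eqref{eq:event} therefore requires $\|W\|\ge c$, where $c^2=cv(r,\alpha)$.

Condition further on the direction $u=W/\|W\|\in N$. In polar coordinates, the radius has density proportional to $f(\rho)e^{-t\rho}$, where $f$ is the density of the square root of a $\chi^2_r$ variable, and $t=y_0'u\ge0$ by \eqref{eq:sign}. Now
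\[
\int_c^\infty f(\rho)e^{-t\rho}\,d\rho\le\alpha e^{-tc}
\qquad\text{and}\qquad
\int_0^c f(\rho)e^{-t\rho}\,d\rho\ge(1-\alpha)e^{-tc}.
\]
Thus $\|W\|\ge c$ has conditional probability at most $\alpha$. \qed

\subsection{A Lemma on Minimum-Norm Solutions}

Fix limits as in Assumption \ref{as:1}, and let $J$ be the active set of $\delta^\ast_\infty$ in $C_\infty\delta\le b_\infty$. Call a sequence of matrices $A_n$ \emph{stable} if $A_n\to C_\infty$ and, for all large $n$,
\[
\rk(I_KA_n)=\rk(I_KC_\infty)\quad\text{whenever }K^=\subseteq K\subseteq J.
\]
Call a system $Ax\le e$ \emph{paired} if the rows of $[A,e]$ indexed by $K^=$ come in opposite pairs. Those rows are then active at any point that satisfies all of them. Every system to which we apply the lemma inherits this property from $[B,D,d_n]$. So does $C_\infty\delta\le b_\infty$, which gives $K^=\subseteq J$.

\begin{lemma}\label{lem:1}
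Let $A_n$ be stable, and let the systems $A_nx\le e_n$ be paired and solvable.

\textup{(a)} If $K^=\subseteq H\subseteq J$, then the subsystems $I_HA_nx\le I_He_n$ have solutions $x_n$ with $\|x_n\|=O(\|I_He_n\|)$.

\textup{(b)} If $e_n\to b_\infty$, then the minimum-norm solution of $A_nx\le e_n$ converges to $\delta^\ast_\infty$.
\end{lemma}

\begin{proof}
(a) Let $x_n$ be the minimum-norm solution of the subsystem. Its active set $K$, which may depend on $n$, satisfies $K^=\subseteq K\subseteq H$. The other rows of the subsystem are slack, so $x_n$ minimizes the norm locally, and hence globally, on the affine set $\{x:I_KA_nx=I_Ke_n\}$. That is,
\[
x_n=(I_KA_n)^+I_Ke_n .
\]
There are finitely many possible $K$, so it remains to bound $(I_KA_n)^+$ for each. Let $r=\rk(I_KC_\infty)$. If $r=0$, the pseudoinverse is eventually zero. Otherwise, its operator norm is eventually the reciprocal of the $r$th largest singular value of $I_KA_n$, and that singular value has a positive limit.

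(b) Consider the solvable systems $A_nx\le e_n-A_n\delta^\ast_\infty$. The right-hand side tends to zero in the rows in $J$ and to a positive limit in every other row. Part (a) with $H=J$ gives $x_n\to0$ satisfying the rows in $J$, and $x_n$ eventually satisfies the other rows too. So the minimum-norm solution of $A_nx\le e_n$ eventually has norm at most $\|\delta^\ast_\infty+x_n\|$. These solutions are therefore bounded, and each of their limit points solves $C_\infty\delta\le b_\infty$ with norm at most $\|\delta^\ast_\infty\|$. The only such point is $\delta^\ast_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1.} We reduce the theorem to a claim about one sample path. Choose $F_n\in\calF_{n0}$ and a subsequence along which the rejection probability converges to the limsup in the theorem. Write $\delta_n^\ast=\delta^\ast_{F_n}$. Refine the subsequence so that the conclusions of Assumptions \ref{as:1} and \ref{as:2} hold and
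\[
h_n:=\sqrt n\,(b_{F_n}-C_{F_n}\delta^\ast_n)\to h_\infty\in[0,\infty]^{d_C}.
\]
Let $R_n$ be the event that $\widehat\Upsilon_n$ or $\widetilde\Sigma_n$ is not positive definite, or that the test rejects for at least one minimizer in \eqref{eq:T}.\footnote{This event is described by polynomial inequalities and quantifiers over real variables. By the Tarski-Seidenberg theorem, it is a Borel set of values of $(\mun,\Pin,\overline\Omega_n,\widehat\Upsilon_n)$.} We show that $\limsup_nP_{F_n}(R_n)\le\alpha$.

Apply the almost sure representation jointly to the normalized estimation errors, $\overline\Omega_n$, $\widehat\Upsilon_n$, and the indicators of the finitely many events in \eqref{eq:rank}. All but the first have constant limits, so they do converge jointly in distribution. We may thus assume that, almost surely, $\Cn$ is stable, $\overline\Omega_n\to\Omega_\infty$, $\widehat\Upsilon_n\to\Upsilon_\infty$, and
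\[
\sqrt n(\mun-\mu_{F_n})\to X_\mu,\qquad \sqrt n(\Pin-\Pi_{F_n})\to X_\Pi ,
\]
where the limit has the distribution in Assumption \ref{as:1}(ii). The nonrandom sequence $C_{F_n}$ is stable as well.

Put $X=X_\mu+X_\Pi\delta^\ast_\infty\sim N(0,\Sigma_\infty)$, and let $H$ index the finite entries of $h_\infty$. The limit program is
\begin{equation}\label{eq:limit}
\min_{\eta,\gamma}\ (X-\eta)'\Sigma_\infty^{-1}(X-\eta)\quad\text{subject to}\quad I_H(B\eta+C_\infty\gamma)\le I_Hh_\infty .
\end{equation}
In Theorem \ref{thm:gauss}, take $Z=\Sigma_\infty^{-1/2}X$ and
\begin{align*}
Q&=\{\Sigma_\infty^{-1/2}\eta:\ (\eta,\gamma)\text{ is feasible in \eqref{eq:limit} for some }\gamma\},\\
\calS&=\{\Sigma_\infty^{1/2}S_K(C_\infty):\ K\subseteq\{1,\dots,d_C\},\ S_K(C_\infty)\ne\{0\}\}.
\end{align*}
Both are nonrandom, and $Q$ is a polyhedron containing the origin. We claim that \eqref{eq:event} occurs on every path that has the properties above and on which $R_n$ occurs infinitely often. Given the claim, Fatou's lemma and Theorem \ref{thm:gauss} finish the proof:
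\[
\limsup_nP(R_n)\le P(R_n\text{ infinitely often})\le\alpha .
\]
Fix such a path. Statements below are for all sufficiently large $n$.

\medskip
\noindent\textbf{Step 2.} We show that $\widetilde\Sigma_n\to\Sigma_\infty$. Lemma \ref{lem:1}(b), applied to $C_{F_n}\delta\le b_{F_n}$, gives $\delta_n^\ast\to\delta^\ast_\infty$. Define $\mu^0_n=\mu_{F_n}-(\Pin-\Pi_{F_n})\delta_n^\ast$. Then
\[
B\mu_n^0+\Cn\delta_n^\ast=B\mu_{F_n}+C_{F_n}\delta_n^\ast\le d_n
\qquad\text{and}\qquad
X_n:=\sqrt n(\mun-\mu_n^0)\to X .
\]
Thus $\mu_n^0$ is feasible in the first stage, and its objective value tends to zero. Since $\Upsilon_\infty$ is positive definite, $\widetilde\mu_n-\mun\to0$, so $\widetilde\mu_n\to\mu_\infty$. Lemma \ref{lem:1}(b), applied to $\Cn\delta\le d_n-B\widetilde\mu_n$, now gives $\widetilde\delta_n\to\delta^\ast_\infty$. Hence $\widetilde\Sigma_n\to\Sigma_\infty$.

In particular, $\widehat\Upsilon_n$ and $\widetilde\Sigma_n$ are positive definite. Therefore, for infinitely many $n$, some minimizer leads to rejection. We keep only those $n$.

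\medskip
\noindent\textbf{Step 3.} We find a bounded minimizer and a suitable active set. Substitute $\eta=\sqrt n(\mu-\mu_n^0)$ and $\gamma=\sqrt n(\delta-\delta_n^\ast)$. Since $B\eta+\Cn\gamma-h_n=\sqrt n(B\mu+\Cn\delta-d_n)$, active sets are preserved, and
\begin{equation}\label{eq:local}
T_n=\min_{\eta,\gamma:\ B\eta+\Cn\gamma\le h_n}(X_n-\eta)'\widetilde\Sigma_n^{-1}(X_n-\eta).
\end{equation}
Let $(\widehat\eta_n,\widehat\gamma_n)$ be a minimizer that leads to rejection, with active set $\widehat K_n$. The point $(0,0)$ is feasible, so $\widehat\eta_n$ is bounded.

The vector $h_n$ vanishes on $K^=$, and $h_n/\sqrt n\to b_\infty-C_\infty\delta^\ast_\infty$. Thus $K^=\subseteq H\subseteq J$. Apply Lemma \ref{lem:1}(a) to the system $\Cn\gamma\le h_n-B\widehat\eta_n$, which $\widehat\gamma_n$ solves. This gives a bounded sequence $\gamma_n$ that satisfies the rows in $H$. It satisfies the other rows strictly, because their right-hand sides tend to infinity. So $(\widehat\eta_n,\gamma_n)$ also minimizes \eqref{eq:local}.

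The midpoint $(\widehat\eta_n,(\widehat\gamma_n+\gamma_n)/2)$ is a third minimizer. Its active set $L_n$ is the intersection of the other two active sets. Hence
\begin{equation}\label{eq:L}
K^=\subseteq L_n\subseteq H\cap\widehat K_n,\qquad\text{and the rows in $L_n$ are active at }(\widehat\eta_n,\gamma_n).
\end{equation}
Let $v_n=\widetilde\Sigma_n^{-1}(X_n-\widehat\eta_n)$. The KKT conditions at the midpoint provide $\psi_n\ge0$, supported on $L_n$, such that
\begin{equation}\label{eq:kkt}
B'\psi_n=v_n\qquad\text{and}\qquad\Cn'\psi_n=0 .
\end{equation}

\medskip
\noindent\textbf{Step 4.} We pass to the limit. Along a further subsequence, $L_n$ equals a fixed set $L$, and $(\widehat\eta_n,\gamma_n)$ converges to some $(\eta,\gamma)$. Then $v_n\to v:=\Sigma_\infty^{-1}(X-\eta)$. The pair $(\eta,\gamma)$ is feasible in \eqref{eq:limit}, and by \eqref{eq:L} the rows in $L$ are active there.

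Since $\Cn=B\Pin+D$, the equations \eqref{eq:kkt} show that
\[
(v_n,\,-\Pin'v_n)\in\{(B'\psi,\,D'\psi):\ \psi\ge0\text{ is supported on }L\}.
\]
This cone is closed and does not depend on $n$, so it contains $(v,-\Pi_\infty'v)$. In other words, some $\psi\ge0$ supported on $L$ satisfies
\[
B'\psi=v\qquad\text{and}\qquad C_\infty'\psi=0 .
\]
We have now verified all the KKT conditions of \eqref{eq:limit} at $(\eta,\gamma)$. Hence $\pi_Q(Z)=\Sigma_\infty^{-1/2}\eta$, and
\begin{equation}\label{eq:W}
W=\Sigma_\infty^{1/2}v\in S:=\Sigma_\infty^{1/2}S_L(C_\infty),\qquad T_n=v_n'\widetilde\Sigma_nv_n\to\|W\|^2 .
\end{equation}

\medskip
\noindent\textbf{Step 5.} We compare the DoF. By \eqref{eq:L}, $K^=\subseteq L\subseteq J$ and $L\subseteq\widehat K_n$. Stability and \eqref{eq:dim} give
\begin{equation}\label{eq:dof}
\dim S=\dim S_L(C_\infty)=\dim S_L(\Cn)\le\dim S_{\widehat K_n}(\Cn)=\widehat s_n .
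\end{equation}
Rejection forces $T_n>0$, so $v_n\ne0$. By \eqref{eq:kkt}, $v_n\in S_{\widehat K_n}(\Cn)$, so $\widehat s_n\ge1$. Taking limits in $T_n>cv(\widehat s_n,\alpha)$ therefore yields
\[
\|W\|^2\ge cv(\max\{\dim S,1\},\alpha)>0 .
\]
By \eqref{eq:W}, $S$ contains the nonzero vector $W$, so $S\in\calS$. Thus \eqref{eq:event} occurs, as claimed. \qed

\begin{thebibliography}{99}

\bibitem[Al Mohamad et~al.(2020)]{AZCG2020}
Al Mohamad, D., van Zwet, E.~W., Cator, E.~A., and Goeman, J.~J. (2020). Adaptive critical value for constrained likelihood ratio testing. \emph{Biometrika}, 107:677--688.

\bibitem[Andreani et~al.(2012)]{AHSS2012}
Andreani, R., Haeser, G., Schuverdt, M.~L., and Silva, P. J.~S. (2012). Two new weak constraint qualifications and applications. \emph{SIAM Journal on Optimization}, 22:1109--1135.

\bibitem[Bai et~al.(2026)]{BPSSTT2026}
Bai, Y., Ponomarev, K., Santos, A., Shaikh, A.~M., Tabord-Meehan, M., and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

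\bibitem[Bednarczuk and Rutkowski(2018)]{BR2018}
Bednarczuk, E.~M. and Rutkowski, K.~E. (2018). On Lipschitz-like property for polyhedral moving sets. arXiv:1811.05166.

\bibitem[Budanova and Mbakop(2026)]{BM2026}
Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

\bibitem[Cox and Shi(2023)]{CS2023}
Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies}, 90:201--228.

\bibitem[Cox et~al.(2025)]{CSS2025}
Cox, G.~F., Shi, X., and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

\bibitem[Goff and Mbakop(2025)]{GM2025}
Goff, L. and Mbakop, E. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

\bibitem[Hoffman(1952)]{Hoffman1952}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265.

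\bibitem[Janin(1984)]{Janin1984}
Janin, R. (1984). Directional derivative of the marginal function in nonlinear programming. \emph{Mathematical Programming Study}, 21:110--126.

\bibitem[Minchenko and Stakhovski(2011)]{MS2011}
Minchenko, L. and Stakhovski, S. (2011). On relaxed constant rank regularity condition in mathematical programming. \emph{Optimization}, 60:429--440.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Susko(2013)]{Susko2013}
Susko, E. (2013). Likelihood ratio tests with boundary constraints using data-dependent degrees of freedom. \emph{Biometrika}, 100:1019--1023.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wollan and Dykstra(1986)]{WD1986}
Wollan, P.~C. and Dykstra, R.~L. (1986). Conditional tests with an order restriction as a null hypothesis. In \emph{Advances in Order Restricted Statistical Inference}. Springer.

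\end{thebibliography}

\newpage
\begin{center}
{\Large Supplemental Appendix}
\end{center}

\section{Relaxing Assumption \ref{as:2}}

Theorem 5 of CSS25 extends their main theorem to other rank conditions. This section recovers that extension from the same five steps.

\begin{assumption}\label{as:3}
Given any $F_n\in\calF_{n0}$, each subsequence along which Assumption \textup{\ref{as:1}(i)--(vi)} hold and $h_n\to h_\infty$ has a further subsequence with the following properties.

\textup{(a)} Equation \eqref{eq:rank} holds for the set $K^\dagger$ of rows that are active at every solution of $C_\infty\delta\le b_\infty$.

\textup{(b)} $P_{F_n}(\rk(I_K\Cn)=\rk(I_KC_\infty))\to1$ whenever $K$ is the support of a KKT multiplier of \eqref{eq:limit} for some value of $X$.
\end{assumption}

\begin{theorem}\label{thm:relaxed}
The conclusion of Theorem \textup{\ref{thm:main}} holds under Assumptions \textup{\ref{as:1}} and \textup{\ref{as:3}}.
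\end{theorem}

\noindent\textbf{Remark:} \textit{Part (a) is Assumption 3 of CSS25. Part (b) is the half of their Assumption 4 that concerns L-activatable sets. The half that concerns K-activatable sets is not needed.}

\medskip
We need a substitute for Lemma \ref{lem:1}(a). For a matrix $A$, let $E(A)$ index the rows that are active at every solution of $Ax\le0$. Constant rank on this set is the linear case of the condition that \citet{AHSS2012} call constant rank of the subspace component, from which they also derive an error bound.

We use the following observation twice. If $G_n\to G$ and the ranks are eventually equal, then the orthogonal projector onto $\ker G_n$ converges to the one onto $\ker G$. Indeed, any limit point is an orthogonal projector with range inside $\ker G$ and trace equal to $\dim\ker G$.

\begin{lemma}\label{lem:2}
Let $A_n\to A$ and $E=E(A)$, and suppose that $\rk(I_EA_n)=\rk(I_EA)$ eventually. Then solvable systems $A_nx\le e_n$ have solutions $x_n$ with $\|x_n\|=O(\|e_n\|)$.
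\end{lemma}

\begin{proof}
By averaging, there is a vector $u$ such that $Au$ is zero on $E$ and negative elsewhere. Let $M_n\to M$ be the projectors onto the kernels of $I_EA_n$ and $I_EA$. Multiplying any solution by $I-M_n$ gives $y_n$ with $I_EA_ny_n\le I_Ee_n$ and $M_ny_n=0$.

We claim that $\|y_n\|=O(\|e_n\|)$. Otherwise, along a subsequence, $\|e_n\|/\|y_n\|\to0$, and $y_n/\|y_n\|$ converges to a unit vector $y$ with $I_EAy\le0$ and $My=0$. For large $t$ we have $A(y+tu)\le0$, so $I_EAy=0$ by the definition of $E$. Then $y=My=0$, a contradiction.

Finally, put $x_n=y_n+t\|e_n\|M_nu$. The added term leaves the rows in $E$ unchanged. Since $A_nM_nu\to Au$, a large enough constant $t$ makes all the other rows hold eventually.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:relaxed}}]
In Step 1, use the rank equalities of Assumption \ref{as:3} in place of those of Assumption \ref{as:2}. Stability then has to be replaced in three places.

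First, Step 2 relies on Lemma \ref{lem:1}(b), whose proof applies part (a) to the rows in $J$. The solutions of $I_JC_\infty x\le0$ are the nonnegative multiples of the vectors $\delta-\delta^\ast_\infty$ with $C_\infty\delta\le b_\infty$. Hence $E(I_JC_\infty)=K^\dagger$, and Lemma \ref{lem:2} applies by Assumption \ref{as:3}(a).

Second, Step 3 applies Lemma \ref{lem:1}(a) to the rows in $H$. To use Lemma \ref{lem:2} instead, we verify rank stability on $E=E(I_HC_\infty)$. Let $N_n$ and $N_\infty$ be the spaces of vectors $\psi$ supported on $E$ with $\Cn'\psi=0$ and with $C_\infty'\psi=0$, respectively. Let $\Lambda$ be the cone of vectors $\psi\ge0$ supported on $H$ with $C_\infty'\psi=0$. By Farkas' lemma, $E$ is the union of the supports of the members of $\Lambda$. So one member has support exactly $E$, and $\Lambda$ spans $N_\infty$. It suffices to approximate each $\psi\in\Lambda$ by members of $N_n$. This gives $\dim N_n\ge\dim N_\infty$ eventually, which means $\rk(I_E\Cn)\le\rk(I_EC_\infty)$. The reverse inequality follows from continuity of singular values.

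Given $\psi\in\Lambda$, maximize $\psi'B\eta$ subject to the constraints of \eqref{eq:limit}. This linear program is feasible and bounded above by $\sum_{j\in H}\psi_jh_{\infty,j}$. So it has a solution $(\eta,\gamma)$ and a multiplier $\phi\in\Lambda$ with $B'\phi=B'\psi$. The vector $\phi$ is also a KKT multiplier of \eqref{eq:limit} at $X=\eta+\Sigma_\infty B'\phi$. Assumption \ref{as:3}(b) and convergence of projectors then give $\phi_n\in N_n$ with $\phi_n\to\phi$. Moreover,
\[
\Cn'(\psi-\phi)=C_\infty'(\psi-\phi)+(\Pin-\Pi_\infty)'B'(\psi-\phi)=0 .
\]
Thus $\phi_n+\psi-\phi$ lies in $N_n$ and converges to $\psi$.

Third, \eqref{eq:dof} uses rank stability on $L$. In \eqref{eq:W} and \eqref{eq:dof}, replace $L$ by the support of the limiting multiplier found in Step 4. That support is a subset of $L$, and Assumption \ref{as:3}(b) covers it.
\end{proof}

\end{document}
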